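\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\pemp}{\hat P_N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Maximum Mean Discrepancy Chance Constraints\\ in Contracting Feedback Loops:\\ Root-$N$ Guarantees without Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum mean discrepancy (MMD) ambiguity sets were brought to distributionally robust chance-constrained programs (DRCCP) in the hope that their radius, of order $N^{-1/2}$, would give guarantees of the same order for general nonlinear constraints. For static programs with unrestricted constraints this fails. We prove such guarantees, for both feasibility and optimality, for the stagewise constraints of tube-based control. We assume a Laplace or Mat\'ern kernel and bounded, independent, additive disturbances whose true law has a density, which need not be smooth.

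For smooth, invertible, contracting error dynamics, possibly nonlinear and time-varying, the worst-case probability of every Borel event at stage $T$ exceeds the true probability of its $h$-neighborhood by at most $\mathcal O(N^{-1/2})$. Here $h$ is exponentially small in $\min(T,\sqrt N)$. For a controllable linear system in steady state and almost every stabilizing gain, no neighborhood is needed: the total variation error of the stationary law is at most a constant times the MMD error of the disturbance law. The exponent $1/2$ is optimal and independent of the dimension, while the constants depend on it. Some gains must be excluded: at the closed-loop pole $1/2$, an event of arbitrarily small probability can have worst-case probability one for every $N$. We also give a safe approximation whose margin is determined by the data.
\end{abstract}

\section{Introduction}

A distributionally robust chance constraint must hold for every law in an ambiguity set. If the set contains the true law $P_0$, the resulting decision is safe, however complicated the constraint and the decision space are. The price is \emph{conservatism}, the gap between the worst-case and the true violation probability. A Wasserstein ball around $N$ samples from a density in dimension $d\ge3$ needs a radius of order $N^{-1/d}$ to contain $P_0$ \cite{dudley}. An MMD ball needs only $N^{-1/2}$.

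Nemmour, Kremer, Sch\"olkopf and Zhu \cite{nemmour} built MMD-DRCCP on this observation. Their aim was an $N^{-1/2}$ guarantee for general nonlinear and non-convex constraints, and they applied the method to tube-based model predictive control (MPC). They left optimality guarantees and further nonlinear control problems for future work.

A small radius does not imply small conservatism. The ball contains the empirical law, which gives probability one to a set of true probability zero. Accordingly, the known $N^{-1/2}$ bounds require the loss to lie in the reproducing kernel Hilbert space (RKHS) \cite{staib,zeng}, which excludes discontinuous losses such as indicators, or they restrict the complexity of the family of losses \cite{gao,fang}. See Table~\ref{tab}. The constraint satisfaction bound of \cite{nemmour} also needs such a restriction (Section~\ref{sec:static}).

This paper shows that contracting feedback removes the obstruction. The tracking error carries every past disturbance, each shrunk by a different factor. A law in the MMD ball may be very irregular at small scales, but it resembles $P_0$ at moderate ones. An older disturbance, once shrunk, therefore smooths out the fine structure of a newer one. We prove that this mechanism works uniformly over the whole ball, down to exponentially small scales. For linear loops, whether it works at all scales depends on arithmetic properties of the closed-loop poles.

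\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l}
Loss or constraint & Setting & Optimality guarantee\\ \hline
In the RKHS & Static, MMD & $N^{-1/2}$ \cite{zeng}\\
Sobolev & Static, Gaussian MMD & Power of $1/\log N$ \cite{zeng}\\
Family with a covering bound & Loss-specific metric & $N^{-1/2}$ up to logarithms \cite{fang}\\
Borel, with tolerance $h$ & Invertible contracting loop & $N^{-1/2}$, \textbf{this work}\\
Borel & Linear steady state, a.e.\ gain & $N^{-1/2}$, \textbf{this work}
\end{tabular}
\caption{The first three rows bound excess risk. The last two bound conservatism, for Laplace or Mat\'ern kernels and bounded disturbances with a density.}
\label{tab}
\end{table}

\medskip\noindent
\textbf{Contributions and results overview:} We use a Laplace or Mat\'ern kernel and bounded, independent, additive disturbances. The bounds on conservatism assume that $P_0$ has a density.
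\begin{enumerate}
\item For smooth, invertible, contracting dynamics, an MMD error $\eps$ in the disturbance law changes the law of the state at stage $T$ by $\mathcal O(\eps)$ in total variation, up to a displacement exponentially small in $\min(T,1/\eps)$ (Theorem~\ref{thm:nonlinear}). The dynamics and the perturbed law may vary in time.
\item For a controllable linear system and almost every stabilizing gain, the stationary laws satisfy
\[
\TV(\pi_Q,\pi_{P_0})\le C\,\MMD(Q,P_0)
\]
for every law $Q$ on the disturbance set, including discrete ones (Theorem~\ref{thm:linear}).
\item In these settings MMD-DRCCP is safe and has conservatism $\mathcal O(N^{-1/2})$, simultaneously for all Borel constraints and all decisions, with the displacement of item 1 in the first setting (Theorem~\ref{thm:main}). The robust constraint has a safe approximation by one ordinary chance constraint (Proposition~\ref{prop:safe}).
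\item Section~\ref{sec:examples} shows that no valid method improves the exponent, and that for bounded densities a Wasserstein ball containing $P_0$ loses at least order $N^{-1/d}$. It also shows that the results fail for dependent disturbances, for the Gaussian kernel and, in item 2, for the pole $1/2$.
\end{enumerate}

\section{MMD-DRCCP in closed loop}

We first fix the kernel and the program. We then prove two deterministic stability theorems and derive the safe approximation. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Reproducing Kernel Hilbert Spaces}

Disturbances take values in a compact set $\Xi\subset\R^d$, scaled to lie in the unit ball. Let $k$ be a continuous positive definite kernel on $\Xi$ with $k(\xi,\xi)\le1$ and RKHS $\mathcal H$. Set $\MMD(Q,P)=\sup_{\|g\|_{\mathcal H}\le1}\int g\,d(Q-P)$. For a measure or an integrable function $\mu$, write $\varphi_\mu(\omega)=\int e^{i\omega^T\xi}\,d\mu(\xi)$. We assume throughout that for some integer $r\ge1$ and some $c_k\ge1$, all laws on $\Xi$ satisfy
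\begin{equation}\label{eq:kernel}
D(Q,P):=\sup_{\omega\in\R^d}\frac{|\varphi_Q(\omega)-\varphi_P(\omega)|}{(1+|\omega|)^r}\le c_k\MMD(Q,P).
\end{equation}
This holds for the Laplace kernel and all Mat\'ern kernels. Indeed, their RKHS on $\R^d$ is a Sobolev space of finite order \cite{wendland}. If $r$ is at least that order, then $\cos(\omega^T\xi)$ and $\sin(\omega^T\xi)$, multiplied by a smooth cutoff equal to one on $\Xi$, have norm at most $C(1+|\omega|)^r$. By L\'evy's continuity theorem, convergence in $D$ implies weak convergence.

We use the Sobolev norms
\[
\|g\|_s^2=(2\pi)^{-d}\int(1+|\omega|)^{2s}|\varphi_g(\omega)|^2\,d\omega .
\]
For functions supported in a fixed ball, $\|g\|_{L^1}\le C\|g\|_0$.

\subsection{Tube constraints with MMD ambiguity sets}

In tube-based MPC the state is a planned trajectory plus an error, which feedback keeps small. We consider error dynamics
\begin{equation}\label{eq:dyn}
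e_t=F_t(e_{t-1})+w_t,
\end{equation}
where $e_0,w_1,w_2,\dots$ are independent. Fix $0<\kappa\le\rho<1$ and $\Lambda<\infty$. Let $B$ be the closed ball of radius $b=2/(1-\rho)$ about the origin. Let $\mathcal F$ be the class of $C^{2r+1}$ maps $F:\R^d\to\R^d$ with
\[
F(0)=0,\qquad \kappa|e-e'|\le|F(e)-F(e')|\le\rho|e-e'|,
\]
whose derivatives of orders $1,\dots,2r+1$ are bounded by $\Lambda$ on $B$. We take $F_t\in\mathcal F$ and $e_0\in B$. The error then stays in $B$ as long as $|w_t|\le2$.

Each $F\in\mathcal F$ is a diffeomorphism. By the chain rule, the pushforward $F_*g=(g\circ F^{-1})\,|\det (F^{-1})'|$ of a function supported in $B$ satisfies
\begin{equation}\label{eq:push}
\|F_*g\|_s\le c_F\|g\|_s,\qquad s=0,1,\dots,2r,
\end{equation}
where $c_F\ge1$ depends only on $d,r,\kappa,\rho,\Lambda$.

Let $\pemp$ be the empirical law of i.i.d.\ samples $\xi_1,\dots,\xi_N$ from a law $P_0$ on $\Xi$. For $\delta\in(0,1)$, the ambiguity set is
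\begin{equation}\label{eq:ball}
\mathcal P=\{Q\text{ on }\Xi:\MMD(Q,\pemp)\le\eps_N\},\qquad \eps_N=\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt N}.
\end{equation}
It contains $P_0$ with probability at least $1-\delta$ \cite{tolstikhin}.

A decision $x$ ranges over an arbitrary set $\mathcal X$. It determines maps $F_1,\dots,F_T\in\mathcal F$ and a Borel violation set $S_x=\{e:f(x,e)>0\}$. Thus $x$ may encode the plan, the feedback law and the shape of the tube. Let $\mu_x^Q$ be the law of $e_T$ when $w_t\sim Q_t$. The program minimizes a cost over
\begin{equation}\label{eq:Z}
Z=\{x\in\mathcal X:\overline V(x)\le\alpha\},\qquad
\overline V(x)=\sup_{Q_1,\dots,Q_T\in\mathcal P}\mu_x^Q(S_x).
\end{equation}
Constraints at several stages are imposed by intersecting such sets.

We also allow the \emph{steady state}, written $T=\infty$. There $F_t=F$ and $Q_t=Q$ do not depend on $t$, and $\mu_x^Q$ is the unique stationary law $\pi_Q$ of \eqref{eq:dyn} on $B$.

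Let $S^h=\{e:\dist(e,S)\le h\}$. The true violation probability and its version with tolerance $h$ are
\[
V(x)=\mu_x^{P_0}(S_x),\qquad V_h(x)=\mu_x^{P_0}(S_x^h).
\]
Finally, let $\TV_h(\mu,\nu)$ be the infimum of $\Pr(|X-Y|>h)$ over all couplings $X\sim\mu$, $Y\sim\nu$. Then $\TV_0=\TV$ is the total variation distance, and for every Borel set $S$,
\begin{equation}\label{eq:tvh}
\mu(S)\le\nu(S^h)+\TV_h(\mu,\nu).
\end{equation}

\subsection{Propagation through nonlinear loops}

The reference law enters our first bound through a single number,
\[
R(P)=\inf\Big\{R\ge1:\ |\varphi_P(\omega)|\le\frac1{2c_F}\text{ whenever }|\omega|\ge R\Big\}.
\]
By the Riemann--Lebesgue lemma, $R(P)$ is finite if $P$ has a density. Constants in this subsection depend only on $d,r,\kappa,\rho,\Lambda$. We begin with an estimate of Lasota--Yorke type \cite{lasota}.

\begin{lemma}\label{lem:memory}
Let $P$ be a law on $\{|w|\le2\}$ with $R=R(P)<\infty$. Let $F_t\in\mathcal F$ and $L_tg=(F_{t*}g)*P$. Let $g$ be supported in $B$, let $s\in\{0,\dots,2r\}$, and put $g_n=L_n\cdots L_1g$ and $\theta=(1+\rho)/2$.
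\begin{enumerate}
\item[(i)] If $g$ is a probability density, then $\|g_n\|_s\le\|g\|_s+CR^{s+d/2}$.
\item[(ii)] If $\int g=0$, then $\|g_n\|_s\le CR^{s+1+d/2}\,\theta^n\|g\|_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split the integral defining $\|g_n\|_s$ at $|\omega|=R$. By \eqref{eq:push} and the definition of $R$,
\begin{equation}\label{eq:LY}
\|g_n\|_s\le\tfrac12\|g_{n-1}\|_s+CR^{s+d/2}\sup_{|\omega|\le R}|\varphi_{F_{n*}g_{n-1}}(\omega)|.
\end{equation}
In case (i) the supremum is at most one, and iterating \eqref{eq:LY} gives the claim.

In case (ii), write $\varphi_{F_{n*}g_{n-1}}(\omega)=\int\psi g$, where $\psi(e)$ is the expectation of $\exp(i\omega^TF_n(e_{n-1}))$ when $e_0=e$ and $w_t\sim P$. The function $\psi$ is $|\omega|\rho^n$-Lipschitz. Since $\int g=0$, we may subtract $\psi(0)$ from it. The supremum in \eqref{eq:LY} is therefore at most $Rb\rho^n\|g\|_{L^1}$. Iterate \eqref{eq:LY} and use $\theta>\max(1/2,\rho)$.
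\end{proof}

The lemma does not apply to most laws in the ambiguity set. For example, $R(\pemp)=\infty$. The next proof uses only one property of the perturbed transition operators besides their closeness to $L_t$: they do not increase the $L^1$ norm.

\begin{theorem}[Nonlinear loops]\label{thm:nonlinear}
Let $P,Q_1,\dots,Q_T$ be laws on $\{|w|\le2\}$ with $R(P)<\infty$ and $D(Q_t,P)\le\eps$ for all $t$, where $\eps>0$. Let $F_t\in\mathcal F$. Let $\mu^Q$ and $\mu^P$ be the laws of $e_T$ under $w_t\sim Q_t$ and $w_t\sim P$, started from any two laws on $B$. Then
\[
\TV_{h(\eps)}(\mu^Q,\mu^P)\le C_0\,R(P)^m\,\eps,\qquad h(\eps):=4b\,\rho^{\min(T,\lfloor1/\eps\rfloor)},
\]
where $m=3r+d+1$ and $C_0$ depends only on $d,r,\kappa,\rho,\Lambda$. The same holds in steady state with $T=\infty$.
\end{theorem}

\begin{proof}
The steady state is covered by starting from the stationary laws and taking $T\ge1/\eps$. So let $T$ be finite, and put $n=\min(T,\lfloor1/\eps\rfloor)$ and $R=R(P)$.

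Restart both systems at time $T-n$ from a fixed smooth density $u_0$ supported in $B$, keeping the later disturbances. This moves each final state by at most $2b\rho^n$. By gluing couplings, it suffices to bound the total variation distance between the restarted systems. Renumber their steps $1,\dots,n$.

Define $\Delta_tg=(F_{t*}g)*(Q_t-P)$. If $g$ is supported in $B$, then $\Delta_tg$ is supported in $B$, has integral zero, and satisfies
\begin{equation}\label{eq:Delta}
\|\Delta_tg\|_s\le c_F\,\eps\,\|g\|_{s+r},\qquad s\in\{0,r\}.
\end{equation}
Set $v_0=0$ and
\[
u_t=L_tu_{t-1},\qquad v_t=L_tv_{t-1}+\Delta_tu_{t-1}.
\]
Thus $u_t$ is the density of the restarted system under $P$. Lemma~\ref{lem:memory}(i) gives $\|u_t\|_{2r}\le CR^{2r+d/2}$. Since $v_t=\sum_{j=1}^tL_t\cdots L_{j+1}\Delta_ju_{j-1}$, Lemma~\ref{lem:memory}(ii) and \eqref{eq:Delta} give, uniformly in $t$,
\[
\|v_t\|_r\le CR^m\eps,\qquad \|\Delta_tv_{t-1}\|_{L^1}\le CR^m\eps^2 .
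\]
The density of the other restarted system obeys $q_t=(L_t+\Delta_t)q_{t-1}$ with $q_0=u_0$. Therefore
\[
q_t-u_t-v_t=(L_t+\Delta_t)(q_{t-1}-u_{t-1}-v_{t-1})+\Delta_tv_{t-1}.
\]
The operator $L_t+\Delta_t$ maps $g$ to $(F_{t*}g)*Q_t$, so it does not increase the $L^1$ norm. Hence
\[
\|q_n-u_n\|_{L^1}\le\|v_n\|_{L^1}+CnR^m\eps^2\le CR^m\eps ,
\]
because $n\eps\le1$.
\end{proof}

\subsection{Exact total variation bound for almost every gain}

The tolerance $h$ matters little for sets with a regular boundary, but it can hide everything for a general Borel set. We now remove it for linear loops $F(e)=Ae$ in steady state. Here $A$ is Schur stable, meaning that its eigenvalues have modulus less than one, and $\pi_Q$ is the law of $\sum_{j\ge0}A^jw_j$. We identify a monic real polynomial $\chi(\lambda)=\lambda^d+\sum_{i<d}\chi_i\lambda^i$ with its coefficient vector in $\R^d$.

\begin{theorem}[MMD controls total variation]\label{thm:linear}
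There is a Lebesgue null set $\mathcal N_d\subset\R^d$ with the following property. Let $A$ be invertible and Schur stable, and suppose that the characteristic polynomial of $A^2$ is not in $\mathcal N_d$. Then for every law $P$ on $\Xi$ with a density there is $C=C(A,P,r)$ such that
\[
\TV(\pi_Q,\pi_P)\le C\,D(Q,P)\le Cc_k\MMD(Q,P)\qquad\text{for all laws $Q$ on $\Xi$.}
\]
If $(A_0,B_0)$ is controllable, then $A=A_0+B_0K$ satisfies these hypotheses for Lebesgue-almost every stabilizing gain $K$.
\end{theorem}

The main difficulty is that $Q$ may be discrete. Then $\pi_Q$ is a self-affine measure, and it is not evident that it has a density at all. We need two lemmas. The first defines $\mathcal N_d$. It follows the counting method of Erd\H{o}s and Kahane \cite{erdos40,kahane}, which Solomyak \cite{solomyak} extended to real diagonal matrices. Closed loops may have complex poles, so we give a proof for general recurrences.

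\begin{lemma}\label{lem:EK}
For every $\chi$ with all roots in $\{0<|\lambda|<1\}$, outside a null set $\mathcal N_d$, there are $\sigma,C>0$ such that every real solution of
\begin{equation}\label{eq:rec}
y_{j+d}+\sum_{i<d}\chi_iy_{j+i}=0\qquad(j\ge0)
\end{equation}
satisfies $\sum_{j\ge0}\dist(y_j,\Z)^2\ge\sigma\log|y_0|-C$.
\end{lemma}

\begin{proof}
The polynomials in question form an open set, so it suffices to treat a compact subset $\mathcal K$. Write $Y=\max_{i<d}|y_i|$. There is $\Gamma\ge1$ such that any solutions $y,y'$ belonging to any $\chi,\chi'\in\mathcal K$ satisfy
\begin{equation}\label{eq:two}
|y_j|\le\Gamma e^{-j/\Gamma}Y,\qquad |y_j-y'_j|\le\Gamma\max_{1\le i\le2d}|y_{j+i}-y'_{j+i}|.
\end{equation}
The first bound holds because the companion matrices form a compact family of Schur stable matrices. The second holds because $y-y'$ solves the recurrence of the product $\chi\chi'$, whose coefficients are bounded and whose constant term is bounded away from zero.

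For $n\ge1$, call a solution \emph{$n$-bad} if $e^n\le Y<e^{n+1}$ and $\sum_j\dist(y_j,\Z)^2\le\sigma n$. Let $z_j$ be an integer nearest to $y_j$. We count the sequences $(z_j)$ arising from $n$-bad solutions, over all $\chi\in\mathcal K$ together.

By \eqref{eq:two} there is an integer $C_1$ such that $z_j=0$ for $j\ge C_1n$. Put $\tau=1/(8\Gamma)$. Let $I$ be the set of $j<C_1n$ such that $\dist(y_{j+i},\Z)>\tau$ for some $0\le i\le2d$. Then $|I|\le\beta n$, where $\beta=(2d+1)\sigma/\tau^2$.

Consider two $n$-bad solutions with the same $I$ whose integer sequences agree at all indices above $j$. By \eqref{eq:two}, $|z_j-z_j'|\le\Gamma+1$. If $j\notin I$, then $|z_j-z'_j|\le2\tau\Gamma+2\tau<1$, so $z_j=z_j'$. Choose $I$ first and then the integers in decreasing order of index. The number of sequences is at most
\[
(2\Gamma+3)^{\beta n}\sum_{i\le\beta n}\binom{C_1n}{i}\le\Big(\frac{(2\Gamma+3)eC_1}{\beta}\Big)^{\beta n}\le e^{n/2},
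\]
provided $\sigma$ is small enough in terms of $\mathcal K$.

By \eqref{eq:rec}, each sequence satisfies $|z_d+\sum_{i<d}\chi_iz_i|\le C$, while $\max_{i<d}|z_i|\ge e^n-1/2$. It therefore confines $\chi$ to a slab of width $Ce^{-n}$. The polynomials in $\mathcal K$ with an $n$-bad solution thus lie in a set of volume at most $Ce^{-n/2}$. By the Borel--Cantelli lemma, almost every $\chi\in\mathcal K$ has no $n$-bad solution for large $n$. For such $\chi$ the sum exceeds $\sigma(\log Y-1)$ whenever $Y$ is large. Since $Y\ge|y_0|$, the claim follows.
\end{proof}

The second lemma gives regularity of $\pi_Q$ uniformly on a weak neighborhood of $P$. We use Shmerkin's device \cite{shmerkin} of convolving a measure with power Fourier decay and a measure of nearly full dimension.

\begin{lemma}\label{lem:reg}
Let $A$ and $P$ be as in Theorem~\ref{thm:linear}, with $\|A\|\le\rho$. There are $\eps_0,C>0$ and $\gamma\in(0,1]$ such that, for every law $Q$ on $\Xi$ with $D(Q,P)\le\eps_0$, the law $\pi_Q$ has a density with $\|\pi_Q\|_\gamma\le C$.
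\end{lemma}

\begin{proof}
Put $M=A^2$ and $X_n=\sum_{j<n}M^jw_j$ with i.i.d.\ $w_j\sim Q$. Let $\nu_Q$ be the law of $X_\infty$. Separating even and odd powers of $A$ gives
\begin{equation}\label{eq:split}
\varphi_{\pi_Q}(\omega)=\varphi_{\nu_Q}(\omega)\,\varphi_{\nu_Q}(A^T\omega).
\end{equation}

\emph{Step 1: uniform Fourier decay.} Let $\zeta=w_0-w_1$. Since $|\varphi_Q(\omega)|^2=\E\cos(\omega^T\zeta)$ and $1-\cos(2\pi y)\ge8\dist(y,\Z)^2$,
\[
|\varphi_{\nu_Q}(\omega)|^2=\prod_{j\ge0}\E\cos(\omega^TM^j\zeta)\le\exp\Big(-8\,\E\sum_{j\ge0}\dist(y_j,\Z)^2\Big),\qquad y_j=\frac{\omega^TM^j\zeta}{2\pi}.
\]
By the Cayley--Hamilton theorem, $y$ solves \eqref{eq:rec} for the characteristic polynomial of $M$.

The covariance of $P$ is positive definite. For small $\eps_0$ we therefore have $\E(\omega^T\zeta)^2\ge c|\omega|^2$ uniformly in $Q$. As $|\zeta|\le2$, this implies $\Pr(|y_0|\ge c|\omega|)\ge c$ with a smaller $c$. Apply Lemma~\ref{lem:EK} on this event, and bound the sum below by zero elsewhere. We obtain $\sigma'>0$ and $C$, independent of $Q$, with
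\begin{equation}\label{eq:decay}
|\varphi_{\nu_Q}(\omega)|^2\le C|\omega|^{-\sigma'}.
\end{equation}
These constants remain valid if $\eps_0$ is decreased.

\emph{Step 2: nearly full dimension.} Define
\[
a_n(Q)=|\det M|^{-n}\sup_{y\in\R^d}\Pr(X_n\in y+M^nB).
\]
Write $X_{n+l}=X_n+M^nX_l'$, where $X'_l$ is a copy of $X_l$ independent of $X_n$. We have $M^lB-X_l'\subset B$, so the event $X_{n+l}\in y+M^{n+l}B$ implies $X_n\in y+M^nB$. Given $X_n$, it also confines $X_l'$ to a translate of $M^lB$. Hence
\[
a_{n+l}(Q)\le a_n(Q)\,a_l(Q).
\]

Next, $\nu_P$ has a bounded density. Indeed, let $\tau\in(0,1)$. Since $M$ is invertible and $\varphi_P$ vanishes at infinity, at least $c\log|\omega|-C_\tau$ of the factors $\varphi_P((M^T)^j\omega)$ have modulus at most $\tau$, with $c$ independent of $\tau$. Taking $\tau$ small shows that $\varphi_{\nu_P}$ is integrable.

Since $X_l\in y+M^lB$ implies $X_\infty\in y+2M^lB$, we have for all $l$
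\[
a_l(P)\le a:=\max\{1,\|\nu_P\|_\infty\vol(2B)\}.
\]
Fix $l$ so large that $2a\le\rho^{-l\sigma'}$. The function $a_l$ is upper semicontinuous under weak convergence. To see this along a convergent sequence of laws, note that nearly maximizing centers $y$ are bounded, pass to a subsequence where they converge, and apply the portmanteau theorem to $X_l-y$ and the closed set $M^lB$. After decreasing $\eps_0$ we thus have $a_l(Q)\le2a$. Consequently $a_n(Q)\le\rho^{-n\sigma'}$ for all multiples $n$ of $l$.

Let $U_n$ be uniform on $M^nB$ and independent of $X_n$. The density of $X_n+U_n$ is bounded by $a_n(Q)/\vol(B)$, and so is its squared $L^2$ norm. For $|\omega|\le\rho^{-2n}/b$ we have $|\omega^TU_n|\le1$, so the characteristic function of $U_n$ has modulus at least $\cos1$. That of $X_n$ has modulus at least $|\varphi_{\nu_Q}|$. Given $\Omega\ge1$, take the least multiple $n$ of $l$ with $\rho^{-2n}/b\ge\Omega$. Plancherel's theorem yields
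\begin{equation}\label{eq:dim}
\int_{|\omega|\le\Omega}|\varphi_{\nu_Q}(\omega)|^2\,d\omega\le C\rho^{-n\sigma'}\le C\,\Omega^{\sigma'/2}.
\end{equation}

\emph{Step 3: conclusion.} Apply \eqref{eq:dim} to the first factor in \eqref{eq:split} and \eqref{eq:decay} to the second. As $A$ is invertible,
\[
\int_{\Omega\le|\omega|\le2\Omega}|\varphi_{\pi_Q}(\omega)|^2\,d\omega\le C\,\Omega^{-\sigma'/2}.
\]
Summing over dyadic $\Omega$ proves the lemma with $\gamma=\min(1,\sigma'/8)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
A linear change of coordinates preserves total variation and characteristic polynomials, and changes $D$ by at most a constant factor. We may therefore assume that $\|A\|\le\rho<1$, with $\Xi$ still in the unit ball. Then $e\mapsto Ae$ belongs to $\mathcal F$ for suitable $\kappa$ and $\Lambda$. Put $\eps=D(Q,P)$. The claim is trivial if $\eps=0$ or $\eps>\eps_0$, so assume $0<\eps\le\eps_0$.

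Let $h=4b\rho^{\lfloor1/\eps\rfloor}$. Let $\psi$ be a fixed smooth probability density on the unit ball, rescaled to radius $\sqrt h$. Translating $\psi$ by at most $h$ changes it by at most $C\sqrt h$ in $L^1$. Theorem~\ref{thm:nonlinear} thus gives
\[
\TV(\pi_Q*\psi,\pi_P*\psi)\le\TV_h(\pi_Q,\pi_P)+C\sqrt h\le C\eps+C\sqrt h .
\]
Moreover $|1-\varphi_\psi(\omega)|\le2(\sqrt h|\omega|)^\gamma$. By Lemma~\ref{lem:reg}, $\|\pi_Q-\pi_Q*\psi\|_{L^1}\le Ch^{\gamma/2}$, and likewise for $P$. Since $h$ is exponentially small in $1/\eps$, the triangle inequality gives $\TV(\pi_Q,\pi_P)\le C\eps$.

For the last assertion, consider the polynomial map sending $K$ to the characteristic polynomial of $(A_0+B_0K)^2$. By pole placement, its image contains the open set of polynomials with $d$ distinct roots in $(0,1)$. By Sard's theorem its differential has rank $d$ somewhere, and hence outside a proper algebraic subset. The preimage of $\mathcal N_d$ is therefore null. Finally, $\det(A_0+B_0K)$ is a nonzero polynomial in $K$, so its zero set is null too.
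\end{proof}

\begin{remark}
The exceptional gains do not depend on the disturbance law, the kernel or the constraint. A gain drawn uniformly from a small ball around any stabilizing design avoids them with probability one.
\end{remark}

\subsection{Safe approximation and CVaR}

The supremum in \eqref{eq:Z} is over product laws, so it is not a convex problem. Theorem~\ref{thm:nonlinear} lets us replace it by a single law that is easy to simulate. Let $\tilde P$ be the law of $\xi+U/\sqrt N$, where $\xi\sim\pemp$ and $U$ is independent and uniform on the unit ball. Put
\[
\tilde\eps=c_k\eps_N+N^{-1/2},\qquad \tilde h=h(\tilde\eps),\qquad \tilde\eta=C_0R(\tilde P)^m\tilde\eps,
\]
and define
\begin{equation}\label{eq:safe}
\tilde Z=\{x\in\mathcal X:\ \mu_x^{\tilde P}(S_x^{\tilde h})\le\alpha-\tilde\eta\}.
\end{equation}
None of these quantities involves $P_0$. The number $R(\tilde P)$ is read from the empirical characteristic function. Enlarging the set and lowering the risk level is the device used for Prokhorov ambiguity sets in \cite{erdogan}.

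\begin{proposition}\label{prop:safe}
For every sample, $\tilde Z\subset Z$. If $P_0\in\mathcal P$, then $\tilde Z$ contains every $x$ with $V_{2\tilde h}(x)\le\alpha-2\tilde\eta$. If $P_0$ has a density, then $\tilde\eta\le C\eps_N$ with probability at least $1-Ce^{-cN}$, where $c$ and $C$ do not depend on $N$, $\delta$, $T$, $\mathcal X$ or $f$.
\end{proposition}

\begin{proof}
Since $r\ge1$, we have $D(\tilde P,\pemp)\le N^{-1/2}$. Hence $D(Q,\tilde P)\le\tilde\eps$ for all $Q\in\mathcal P$. Theorem~\ref{thm:nonlinear} with $P=\tilde P$ gives $\TV_{\tilde h}(\mu_x^Q,\mu_x^{\tilde P})\le\tilde\eta$. The two inclusions follow by applying \eqref{eq:tvh} in the two directions.

Now let $\tau=1/(8c_F)$, and choose $R_0\ge1$ with $|\varphi_{P_0}(\omega)|\le\tau$ for $|\omega|\ge R_0$. We have
\[
\varphi_{\tilde P}(\omega)=\varphi_{\pemp}(\omega)\,\E e^{i\omega^TU/\sqrt N}.
\]
The second factor has modulus at most $\tau$ for $|\omega|\ge C\sqrt N$. The remaining ball has a $\tau$-net with $\mathcal O(N^{d/2})$ points. By Hoeffding's inequality, $|\varphi_{\pemp}-\varphi_{P_0}|\le\tau$ on the net with probability at least $1-Ce^{-cN}$. Both functions are $1$-Lipschitz, so they then differ by at most $3\tau$ on the whole ball. On this event $|\varphi_{\tilde P}(\omega)|\le4\tau$ for all $|\omega|\ge R_0$, that is, $R(\tilde P)\le R_0$.
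\end{proof}

\begin{remark}
Write $\CVaR_{1-\alpha}[Y]=\inf_t\{t+\alpha^{-1}\E[Y-t]_+\}$ and $\tilde f(x,e)=\sup_{|e'-e|<2\tilde h}f(x,e')$. If $\tilde\eta<\alpha$, the constraint $\CVaR_{1-\alpha+\tilde\eta}[\tilde f(x,e_T)]\le0$, with disturbances drawn from $\tilde P$, implies $x\in\tilde Z$ \cite{nemirovski}. This constraint is convex when $f$ is convex in $x$ and the error dynamics do not depend on $x$, as in linear tube MPC.
\end{remark}

\section{Finite-sample guarantee for constraint satisfaction and optimality}

The stability theorems are deterministic, so the only random event we need is $P_0\in\mathcal P$. No union bound over decisions or constraints is taken. Both may be chosen after seeing the data.

\begin{theorem}[Finite-sample guarantee]\label{thm:main}
Consider the program \eqref{eq:Z} with a kernel satisfying \eqref{eq:kernel}. With probability at least $1-\delta$, the following hold simultaneously for all stages, all decisions and all Borel violation sets.
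\begin{enumerate}
\item[(a)] For any $P_0$ on $\Xi$, we have $V(x)\le\overline V(x)$.
\item[(b)] If $P_0$ has a density and the dynamics lie in $\mathcal F$, then, with $h=h(2c_k\eps_N)$,
\[
\overline V(x)\le V_h(x)+2c_kC_0R(P_0)^m\,\eps_N .
\]
\item[(c)] If $P_0$ has a density and the system is the steady state of a fixed matrix $A$ as in Theorem~\ref{thm:linear}, then
\[
\overline V(x)\le V(x)+C\eps_N,
\]
where $C$ depends only on $A$, $P_0$ and the kernel.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $P_0\in\mathcal P$. Then (a) is immediate, and every $Q\in\mathcal P$ satisfies $D(Q,P_0)\le2c_k\eps_N$. Part (b) follows from Theorem~\ref{thm:nonlinear} and \eqref{eq:tvh}. Part (c) follows from Theorem~\ref{thm:linear}.
\end{proof}

Let $J(\alpha)$ be the optimal cost under the true constraint $V(x)\le\alpha$, and let $\hat J$ be the optimal cost over $Z$. The next statement says that not knowing $P_0$ costs no more than lowering the risk level by $C\eps_N$.

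\begin{corollary}[Optimality]
In the setting of Theorem~\ref{thm:main}(c), with probability at least $1-\delta$, every $x\in Z$ satisfies the true chance constraint, and
\[
J(\alpha)\le\hat J\le J(\alpha-C\eps_N).
\]
The same holds in the setting of (b) if $P_0$ has a bounded density, $T\ge\max\{1,\log N/(2\beta\log(1/\rho))\}$, and $\vol((S_x^h\setminus S_x)\cap B)\le c_Sh^\beta$ for all $x$ and $h>0$. Here $c_S,\beta>0$ are arbitrary constants, on which $C$ then also depends.
\end{corollary}

\begin{proof}
In case (c), $\{V\le\alpha-C\eps_N\}\subset Z\subset\{V\le\alpha\}$. In case (b), the density of $e_T$ has the same upper bound as that of $P_0$. Hence $V_h-V\le Ch^\beta\le C\eps_N$, and the same inclusions hold.
\end{proof}

We also obtain a CVaR bound of the form sought in \cite{nemmour}, with no condition on $f$ beyond boundedness and measurability.

\begin{corollary}[CVaR]
In the setting of Theorem~\ref{thm:main}(c), with probability at least $1-\delta$, all $Q\in\mathcal P$, all $\alpha\in(0,1)$ and all bounded Borel functions $f(x,\cdot)$ satisfy
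\[
\big|\CVaR^{\pi_Q}_{1-\alpha}[f(x,e)]-\CVaR^{\pi_{P_0}}_{1-\alpha}[f(x,e)]\big|\le\frac{C\eps_N}{\alpha}\sup_e|f(x,e)| .
\]
\end{corollary}

\begin{proof}
Let $\bar f=\sup_e|f(x,e)|$. The infimum defining CVaR may be restricted to $|t|\le\bar f$, where $0\le[f-t]_+\le2\bar f$. The two values thus differ by at most $2\bar f\,\TV(\pi_Q,\pi_{P_0})/\alpha$. Apply Theorem~\ref{thm:linear} on the event $P_0\in\mathcal P$.
\end{proof}

\begin{remark}
The exponent $1/2$ is the same in every dimension. The constants depend on the dimension, the dynamics and $P_0$, and we do not claim that they are numerically small. The constant in Theorem~\ref{thm:linear} is not effective.
\end{remark}

\section{Analytical examples}\label{sec:examples}

The following examples show that the rate is sharp and explain the main hypotheses. Throughout this section $P_0$ has a bounded density.

\subsection{Static constraints, short horizons and dependent disturbances}\label{sec:static}

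The static problem is the non-invertible case $F=0$. Let $\mathcal X=\Xi^N$, let the cost be zero, and let $f(x,\xi)$ be the indicator of $\xi\notin\{x_1,\dots,x_N\}$. The choice $x=(\xi_1,\dots,\xi_N)$ solves the sampled CVaR program of \cite{nemmour}, with all auxiliary variables zero. Its true CVaR is one. So the bound in \cite[Proposition~3.1]{nemmour} does not hold for all bounded $f$; its proof applies a concentration inequality to a function that depends on the sample. Conversely, for the constraint function $1-f$, the same $x$ has $V(x)=0$ and $\overline V(x)=1$.

Now take $\Xi=[-1,1]$, $F(e)=e/2$, $e_0=0$ and $k(\xi,\xi')=\exp(-|\xi-\xi'|)$. Since $\MMD(\delta_\xi,\delta_{\xi'})^2\le2|\xi-\xi'|$, moving each sample within $\Xi$ by at most $1/(2N)$ gives a law in $\mathcal P$. Rounding the samples to $(2N)^{-1}\Z$ puts $e_T$ on the grid $S=2^{-T}N^{-1}\Z$. For this set $\overline V=1$, whereas $V_h\le CN2^Th$. Thus the tolerance $\rho^T$ in Theorem~\ref{thm:main}(b) cannot in general be reduced by more than a factor of order $N$.

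If the law of $w_T$ could be chosen from $\mathcal P$ as a function of $e_{T-1}$, rounding to a shifted grid would put $e_T$ on $(2N)^{-1}\Z$ for every $T$. The worst-case probability of this grid would be one, with $V_h\le CNh$. Independence is therefore needed.

\subsection{Optimality of the rate and comparison with Wasserstein balls}

Consider a linear loop in steady state. The mean of $\pi_Q$ is $(I-A)^{-1}\E_Q\xi$, and the laws $\pi_Q$ have uniformly bounded support. Writing a difference of means as an integral of differences of tail probabilities shows that some half-space $S$ satisfies
\begin{equation}\label{eq:half}
\pi_Q(S)-\pi_{P_0}(S)\ge c\,|\E_Q\xi-\E_{P_0}\xi|.
\end{equation}

Suppose a procedure returns upper bounds on the stationary probabilities of all half-spaces, valid with probability $1-\delta$ under every law on $\Xi$. Let $\xi^{(1)}$ be the first coordinate, and set
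\[
dQ=\big(1+t(\xi^{(1)}-\E_{P_0}\xi^{(1)})\big)\,dP_0,\qquad t=1/(4\sqrt N).
\]
Then $\mathrm{KL}(Q^{\otimes N}\|P_0^{\otimes N})\le Nt^2$, so Pinsker's inequality gives $\TV(Q^{\otimes N},P_0^{\otimes N})\le1/4$. Let $S$ be the half-space in \eqref{eq:half}. Under $P_0$, with probability at least $3/4-\delta$, the bound returned for $S$ is at least $\pi_Q(S)\ge\pi_{P_0}(S)+cN^{-1/2}$. The rate in Theorem~\ref{thm:main} is therefore optimal.

Next, the balls of radius $cN^{-1/d}$ around the samples have total $P_0$-mass at most $1/2$ for small $c$. Hence $W_1(\pemp,P_0)\ge cN^{-1/d}/2$, as in \cite{dudley}. A $W_1$ ball around $\pemp$ that contains $P_0$ thus contains $(1-t)\pemp+t\delta_z$ for all $z\in\Xi$, with $t=c'N^{-1/d}$. Fix two distinct points $z$. For one of them, the mean differs from that of $P_0$ by at least a constant times $t$. By \eqref{eq:half}, the ball overestimates the probability of a half-space by at least order $N^{-1/d}$. For $d\ge3$ and the gains of Theorem~\ref{thm:linear}, the MMD ball has a strictly better rate.

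\subsection{An exceptional gain}

\begin{proposition}
Let $\Xi=[-1,1]$ and $A=1/2$. For every $\eta>0$ there is an open set $S$ with $\pi_{P_0}(S)<\eta$ such that every MMD ball of positive radius contains a law $Q$ with $\pi_Q(S)=1$.
\end{proposition}

\begin{proof}
We use the argument of Erd\H{o}s \cite{erdos39}. Let $Q$ be supported on $\Xi\cap2^{-n}\Z$, and put $\omega_0=2\pi\,2^n$. Then $\varphi_Q(2^j\omega_0)=1$ for all $j\ge0$, so
\[
\varphi_{\pi_Q}(2^j\omega_0)=\prod_{i\ge1}\varphi_Q(2^{-i}\omega_0)\qquad(j\ge0).
\]
The product converges absolutely. Each factor is an affine function of the weights of $Q$ that equals one at $Q=\delta_0$. For almost all weights the product is therefore nonzero, and $\pi_Q$ is not absolutely continuous.

By the Jessen--Wintner theorem \cite{jessen}, the law of an almost surely convergent series of independent discrete variables is either absolutely continuous or carried by a Lebesgue null set. So these laws $\pi_Q$ are carried by null sets. Choose a countable weakly dense family of such $Q$, and cover the union of their null sets by an open set $S$ of small measure. Then $\pi_{P_0}(S)<\eta$. Since $k$ is continuous, MMD is weakly continuous, and every ball of positive radius meets the family.
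\end{proof}

The set $S$ is the violation set of the Lipschitz constraint $\dist(e,\R\setminus S)\le0$, and it does not depend on $N$. Let $\eta<\alpha<1$. At the pole $1/2$, MMD-DRCCP rejects this feasible constraint at every sample size. By Theorem~\ref{thm:main}(c), no such constraint exists at almost every other pole.

\subsection{The Gaussian kernel}

The experiments in \cite{nemmour} use a Gaussian kernel, for which the conclusion of Theorem~\ref{thm:linear} in terms of MMD fails. Let $P_0$ be uniform on $[-1,1]$ and let $A\in(0,1)$. Put $dQ_n=(1+\ell_n)\,dP_0$, where $\ell_n$ is the Legendre polynomial of degree $n\ge1$, so that $|\ell_n|\le1$.

The moments of $Q_n$ and $P_0$ agree below order $n$. Hence $|\varphi_{Q_n}(\omega)-\varphi_{P_0}(\omega)|\le|\omega|^n/n!$. The squared Gaussian MMD is a Gaussian average of the square of this difference, so $\MMD(Q_n,P_0)\le C^n/\sqrt{n!}$.

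The $n$th moments differ by $2^n(n!)^2/(2n+1)!\ge2^{-n}/(2n+1)$. By the stationarity equation, the $n$th moments of $\pi_{Q_n}$ and $\pi_{P_0}$ differ by this amount divided by $1-A^n$. Integration by parts then gives a half-line whose two probabilities differ by at least $C^{-n}$. No constant times a positive power of the Gaussian MMD bounds this difference.

\section{Further Related Work}

MMD ambiguity sets were introduced to robust optimization in \cite{staib}, and their duality theory was developed in \cite{zhu}. Zeng and Lam \cite{zeng} showed that a set containing $P_0$ yields bounds free of the complexity of the decision class. The proof of Theorem~\ref{thm:main} uses that principle, with our stability theorems in place of their assumption that the optimal loss lies in the RKHS. Recent work studies statistical guarantees for the exact static MMD minimizer \cite{dellaporta}. Wasserstein balls of radius about $N^{-1/2}$ give guarantees for loss classes of bounded complexity \cite{gao}. They need not contain $P_0$, so our comparison does not concern them.

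Distributionally robust MPC has been developed with Wasserstein \cite{mark,aolaritei}, total variation \cite{dixit} and Gelbrich \cite{sun} ambiguity sets. The tube of \cite{aolaritei} is also built from resampled disturbances, and has an exact convex reformulation for polyhedral CVaR constraints. We are not aware of an earlier ambiguity set that is valid for every disturbance law and has root-$N$ conservatism over all Borel constraints in a setting with continuous noise.

The closest statistical results are the root-$N$ estimators of the stationary density of scalar time series \cite{schick,truquet}. They also exploit the convolution structure of the stationary law. They concern one smoothed estimator, whereas a robust constraint requires a bound for every law in a weak neighborhood.

The expansion with loss of derivatives in Theorem~\ref{thm:nonlinear} is in the spirit of the perturbation theory of transfer operators \cite{gouezel}. Submultiplicativity as in Lemma~\ref{lem:reg} is a standard tool for self-similar and self-conformal measures \cite{peres}. The results of \cite{shmerkin,solomyak} give absolute continuity or Fourier decay for finitely supported laws and typical contractions. Theorem~\ref{thm:linear} requires a Sobolev bound that is uniform over a weakly open set of laws, and turns it into a linear stability estimate.

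\section{Conclusion}

We have shown that contracting feedback lets the $N^{-1/2}$ radius of a Laplace or Mat\'ern MMD ball carry over to general stagewise chance constraints, for bounded independent disturbances with a density. For smooth invertible nonlinear loops this holds up to an exponentially small spatial tolerance. For linear loops in steady state it holds with no tolerance at almost every gain, but not at every gain. Open problems include describing the exceptional gains exactly, removing the tolerance for typical nonlinear loops, and finding constants sharp enough for controller design.

\end{document}
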